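\documentclass[10pt,onecolumn]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\def\defn{\coloneqq}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\D{\mathsf{D}}
\def\Hbf{\mathbf{H}}
\def\Pbf{\mathbf{P}}
\def\Scal{\mathcal{S}}
\def\Mcal{\mathcal{M}}
\def\Ncal{\mathcal{N}}
\def\Xcal{\mathcal{X}}
\def\dd{\,\mathrm{d}}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\Var}{Var}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Dimension-Free Step Sizes for Plug-and-Play ISTA\\with MMSE Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play ISTA (PnP-ISTA) alternates a gradient step on a data-fidelity term with a denoiser. For \emph{minimum mean squared error (MMSE)} denoisers of general priors, its convergence is known for step sizes up to $1/L$, where $L$ is the Lipschitz constant of the gradient. With $m$ Gaussian measurements of a signal in $\R^n$, this limit decays like $m/n$. We show that $L$ can be replaced by the curvature along a fixed set of directions of Gaussian width $O(B^{3/4})$, where $B$ bounds the normalized initial cost. This holds for every prior and in every dimension, and requires neither convexity nor a Lipschitz bound on the denoiser. For Gaussian measurements, we deduce that the largest step size that is safe for all priors has order $m/(m+\min\{n,B^{3/2}\})$, and we give a prior for which the algorithm oscillates beyond it. For priors with independent coordinates, $B^{3/2}$ can be replaced by $B\log(e+n/B)$ in the guarantee.
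\end{abstract}

\section{Introduction}

A linear inverse problem asks for a signal $x\in\R^n$ given a noisy version $y\in\R^m$ of $\Hbf x$, where $\Hbf\in\R^{m\times n}$ is known. A standard way to solve it is to minimize a cost
\begin{equation}
\label{Eq:Cost}
f(x)=g(x)+h(x),
\end{equation}
in which $g$ measures the misfit to the data, as in $g(x)=\frac12\|y-\Hbf x\|^2$, and $h$ encodes prior knowledge. The \emph{iterative shrinkage/thresholding algorithm (ISTA)} alternates a gradient step on $g$ with the proximal operator of $h$. \emph{Plug-and-play (PnP)} methods~\cite{Venkatakrishnan2013,Kamilov2017} put a denoiser in the place of that operator, which gives PnP-ISTA
\begin{subequations}
\label{Eq:PnP}
\begin{align}
z^t&=x^{t-1}-\gamma\nabla g(x^{t-1}),\\
x^t&=\D_\sigma(z^t),
\end{align}
\end{subequations}
with step size $\gamma>0$. A network trained with the squared loss approximates the \emph{minimum mean squared error (MMSE)} denoiser. For a prior $\mu$ and white Gaussian noise of variance $\sigma^2$, this denoiser returns the mean of the posterior $q_z$:
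\begin{equation}
\label{Eq:MMSE}
\D_\sigma(z)=\mean(q_z),\qquad q_z(\mathrm{d}u)\propto e^{-\|z-u\|^2/(2\sigma^2)}\mu(\mathrm{d}u).
\end{equation}

Gribonval~\cite{Gribonval2011} showed that~\eqref{Eq:MMSE} is the proximal operator of a possibly nonconvex function. Using this fact, Xu, Sun, Liu, Wohlberg, and Kamilov~\cite{Xu2020} proved that PnP-ISTA decreases a cost of the form~\eqref{Eq:Cost} and drives its gradient to zero. They assume that $\mu$ is non-degenerate, $f$ is bounded below, $\nabla g$ is $L$-Lipschitz, and $\gamma\le1/L$. Later work added an $O(1/\sqrt t)$ rate~\cite{Pritchard2026}, mismatched denoisers~\cite{XuLiTang2026}, and annealed noise levels with convergence of the iterates~\cite{Hurault2026}, in each case for $\gamma L<1$. This restriction affects more than speed, because in~\eqref{Eq:PnP} the step size also sets the weight of the data against the prior. It has been relaxed for proximal denoisers with a contractive residual, in part by changing the algorithm~\cite{Hurault2024}. Recovery guarantees for PnP under restricted conditioning of $\Hbf$ are also available, but they rely on Lipschitz-type bounds for the denoiser~\cite{Liu2021,Traonmilin2024} or on a bound for the support of the prior~\cite{Wolf2026}.

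The restriction is severe in compressive sensing. If $\Hbf$ has independent $\Ncal(0,1/m)$ entries, then $L=\|\Hbf\|^2\approx(1+\sqrt{n/m})^2$. Projections onto sparse or otherwise structured sets tolerate much larger steps, since only the curvature of $g$ along structured directions matters~\cite{Blumensath2009,Agarwal2012,Oymak2018}. An MMSE denoiser has no such evident structure: for a non-degenerate prior its image is open, so differences of its outputs point in every direction.

In this paper, we show that a restricted curvature condition nevertheless suffices, for every prior. We construct a set of directions that contains all the normalized steps of PnP-ISTA and whose Gaussian width is bounded in terms of the initial cost alone. The conclusions of~\cite{Xu2020} then hold with $L$ replaced by the curvature of $g$ along this set. For Gaussian measurements the resulting step size does not depend on $n$, and we prove that it is optimal up to an absolute constant. We are not aware of an earlier convergence result for~\eqref{Eq:PnP} that goes beyond $1/L$ for arbitrary MMSE denoisers.

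\section{Theoretical Analysis}

Throughout, $\mu$ is an arbitrary Borel probability measure on $\R^n$ and $\Xcal\defn\D_\sigma(\R^n)$. Define
\begin{equation}
\label{Eq:Reg}
\varphi(z)\defn-\log\int e^{-\|z-u\|^2/(2\sigma^2)}\mu(\mathrm{d}u),\qquad
h(\D_\sigma(z))\defn\frac{\sigma^2}{\gamma}\varphi(z)-\frac1{2\gamma}\|z-\D_\sigma(z)\|^2,
\end{equation}
and $h\defn+\infty$ outside $\Xcal$. Up to an additive constant, $h$ is the regularizer of~\cite{Gribonval2011,Xu2020}. It is well defined, nonnegative, and smooth on $\Xcal$, which is open in the affine hull of the support of $\mu$ (see Appendix~\ref{Sec:Entropy}). We take $\nabla f$ within that affine hull, so it is the usual gradient when $\mu$ is non-degenerate. The analysis rests on three assumptions.

\begin{assumption}
\label{As:Data}
The function $g$ is continuously differentiable and nonnegative.
\end{assumption}
\noindent
Any $g$ that is bounded below can be shifted to be nonnegative. This condition takes the place of the lower bound on $f$ in~\cite{Xu2020} and is slightly stronger than it.

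\begin{assumption}
\label{As:Init}
The initial point $x^0\in\Xcal$ satisfies $\gamma f(x^0)/\sigma^2\le B$, where $B\ge2$.
\end{assumption}
\noindent
This only names a bound, since every $x^0\in\Xcal$ satisfies it for some $B$. The bound need not grow with $n$. For example, if $\mu$ is uniform on $N$ points and $x^0=\D_\sigma(u)$ for one of them, then $\gamma f(x^0)/\sigma^2\le\log N+\gamma g(x^0)/\sigma^2$.

We now introduce the set of directions. Let $\mathsf{KL}$ denote relative entropy. For $c\in\R^n$, consider the convex set of means of the probability measures close to the posterior $q_c$,
\[
\Mcal_c\defn\big\{\mean(q):\ \KL{q}{q_c}\le3\sqrt B\big\},
\]
and let
\begin{equation}
\label{Eq:Set}
\Scal_B\defn\{0\}\cup\big\{v:\ \|v\|\le1\ \text{ and }\ \sigma v\in\Mcal_c-\Mcal_c\ \text{ for some $c$ with }\varphi(c)\le3B\big\}.
\end{equation}
When $\mu$ has independent coordinates, one may use instead
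\[
\Scal_B'\defn\big\{v:\ \|v\|\le1,\ \|v\|_1\le3\sqrt B\big\}.
\]
Below, $\Scal$ stands for $\Scal_B$, or for either set when $\mu$ has independent coordinates. Neither set depends on $g$.

\begin{assumption}
\label{As:Curv}
There is $L_\Scal>0$ such that
\[
g(x+sv)\le g(x)+s\ip{\nabla g(x)}{v}+\frac{L_\Scal}{2}s^2\qquad\text{for all }x\in\R^n,\ v\in\Scal,\ s\in\R.
\]
\end{assumption}
\noindent
This is a restricted smoothness condition in the spirit of~\cite{Agarwal2012}. If $\nabla g$ is $L$-Lipschitz, it holds with $L_\Scal=L$ for every $B$. For least squares it holds whenever $L_\Scal\ge\sup_{v\in\Scal}\|\Hbf v\|^2$. We measure the size of $\Scal$ by its \emph{Gaussian width} $w(\Scal)\defn\E\sup_{v\in\Scal}\ip{\xi}{v}$, where $\xi\sim\Ncal(0,\mathbf{I})$. The width of the whole unit ball is about $\sqrt n$. Our main result is the following.

\begin{theorem}
\label{Thm:Main}
For every dimension $n$, prior $\mu$, noise level $\sigma>0$, and $B\ge2$,
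\begin{equation}
\label{Eq:Width}
w(\Scal_B)\le46\,B^{3/4}\qquad\text{and}\qquad w(\Scal_B')\le6\sqrt{B\log(e+n/B)}.
\end{equation}
If Assumptions~\ref{As:Data}--\ref{As:Curv} hold and $0<\gamma\le1/L_\Scal$, then the iterates~\eqref{Eq:PnP} satisfy
\begin{equation}
\label{Eq:Descent}
f(x^t)\le f(x^{t-1})-\frac1\gamma\left(\frac{1-\gamma L_\Scal}{2}+\frac1{96B}\right)\|x^t-x^{t-1}\|^2,\qquad t\ge1.
\end{equation}
Moreover, they are bounded, $\|\nabla f(x^t)\|\to0$, and every cluster point is a stationary point of $f$ in $\Xcal$.
\end{theorem}
\noindent
The proof occupies Appendices~\ref{Sec:Entropy}--\ref{Sec:Convergence}. With $L_\Scal=L$, Theorem~\ref{Thm:Main} gives the theorem of~\cite{Xu2020} for every $g$ that is bounded below, and removes the non-degeneracy of the prior. The gain comes from~\eqref{Eq:Width}: the set on which $g$ must be smooth has a width bounded independently of $n$ and $\mu$. Summing~\eqref{Eq:Descent} with $\gamma=1/(2L_\Scal)$ also gives
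\[
\min_{1\le t\le T}\frac{\|x^t-x^{t-1}\|^2}{\gamma^2}\le\frac{8L_\Scal f(x^0)}{T},
\]
which is the residual rate of~\cite{Pritchard2026} with $L_\Scal$ in the role of $L$.

The squared width $B^{3/2}$ acts as an effective dimension. The next result shows that this exponent is a property of the algorithm and not of our proof. We write $\Hbf|_V$ for the restriction of $\Hbf$ to a subspace $V$.

\begin{theorem}
\label{Thm:Lower}
Let $B\ge2$, $\sigma>0$, and let $V\subseteq\R^n$ be a subspace of dimension $k\ge1$. There is a prior with support $V$ that has the following property. For every $\Hbf$ and $\gamma$ with
\begin{equation}
\label{Eq:Lower}
\gamma\,\|\Hbf|_V\|^2\ge1+\frac{6(k+B)}{B^{3/2}},
\end{equation}
there are $y\in\Hbf V$ and $x^0$ such that, for $g(x)=\frac12\|y-\Hbf x\|^2$, Assumption~\ref{As:Init} holds and both $\|x^t-x^{t-1}\|$ and $\|\nabla f(x^t)\|$ stay bounded away from zero.
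\end{theorem}
\noindent
The proof is in Appendix~\ref{Sec:Lower}. For $V=\R^n$ the prior is non-degenerate, and the theorem says that no matrix allows $1/L$ to be enlarged by the factor $1+6(n+B)/B^{3/2}$ for all priors. The classical limit is therefore asymptotically exact when $n=o(B^{3/2})$. We show next that it is far from exact for Gaussian matrices once $n$ is much larger than $m$ and $B^{3/2}$.

\section{Evaluation in Compressive Sensing}

We evaluate the two theorems analytically for the measurement model used in the experiments of~\cite{Xu2020}.

\begin{corollary}
\label{Cor:CS}
Let $\Hbf$ have independent $\Ncal(0,1/m)$ entries, and fix $B\ge2$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] Fix any prior and $\epsilon\in(0,1)$. Let $W=\min\{\sqrt n,\,46B^{3/4}\}$; if the prior has independent coordinates, one may also take $W=6\sqrt{B\log(e+n/B)}$. Set
\[
L_\Scal=\left(1+\frac{W+\sqrt{2\log(1/\epsilon)}}{\sqrt m}\right)^2.
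\]
With probability at least $1-\epsilon$, the conclusions of Theorem~\ref{Thm:Main} hold simultaneously for all $g(x)=\ell(\Hbf x)$ with $\ell\ge0$ and $\nabla\ell$ $1$-Lipschitz, all $0<\gamma\le1/L_\Scal$, and all $x^0$ satisfying Assumption~\ref{As:Init}.
\item[(b)] Let $k=\min\{n,\lfloor B^{3/2}\rfloor\}$. There is a prior for which the following holds with probability at least $1-e^{-\max\{m,k\}/16}$. For every $\gamma\ge52m/(m+k)$, there are a least-squares term $g(x)=\frac12\|y-\Hbf x\|^2$ and an $x^0$ satisfying Assumption~\ref{As:Init} such that $\inf_{t\ge1}\|\nabla f(x^t)\|>0$.
\end{enumerate}
\end{corollary}
\noindent
The proof is in Appendix~\ref{Sec:Gaussian}. The loss $\ell$ may be nonconvex and may depend on $\Hbf$, so part (a) covers any measurement noise. Together, the two parts show that the largest step size that is safe with high probability for every prior is, up to absolute constants,
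\begin{equation}
\label{Eq:Threshold}
\frac{m}{m+\min\{n,B^{3/2}\}},\qquad\text{whereas $1/L$ has order}\qquad\frac{m}{m+n}.
\end{equation}
The ratio of the two is unbounded as $n\to\infty$ with $m$ and $B$ fixed. When $B\to\infty$ and $m/B^{3/2}\to\infty$, the constant is determined as well. Every fixed $\gamma<1$ is then safe by part (a), whatever $n$ is. Every fixed $\gamma>1$ can fail by Theorem~\ref{Thm:Lower} with $V$ a line, because $\|\Hbf|_V\|\to1$ in probability.

As an example, take the Bernoulli--Gaussian prior of~\cite{Xu2020}, in which each coordinate is independently a centered Gaussian with probability $\alpha\le1/2$ and zero otherwise. Start from $x^0=0=\D_\sigma(0)$. Since $\varphi(0)\le-n\log(1-\alpha)\le2\alpha n$, Assumption~\ref{As:Init} holds for least squares and $\gamma\le1$ whenever
\[
2\alpha n+\frac{\|y\|^2}{2\sigma^2}\le B.
\]
The step size $\gamma=1/4$ is then safe as soon as $\sqrt m\ge6\sqrt{B\log(e+n/B)}+\sqrt{2\log(1/\epsilon)}$. This is the familiar order of measurements for $B$-sparse vectors, although the iterates are not sparse and the denoiser may be expansive.

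The gain requires $B$ to be small relative to $n$, so $\sigma$ must not be too small compared with the initial residual. By Theorem~\ref{Thm:Lower}, a restriction on $B$ cannot be avoided. Our numerical constants are not optimized, and we claim no improvement at the particular problem sizes simulated in~\cite{Xu2020}.

\section{Conclusion}

We have studied how large the step size of PnP-ISTA can be when the denoiser is an exact posterior mean. First, descent and asymptotic stationarity need smoothness of the data-fidelity term only along a set of Gaussian width $O(B^{3/4})$, for any prior and any dimension. Second, for Gaussian measurements this yields the step size~\eqref{Eq:Threshold}, which cannot be improved by more than a constant factor. Third, independent coordinates reduce the effective dimension to at most a multiple of $B\log(e+n/B)$. These results concern stationarity and do not bound the reconstruction error. Whether they extend to learned approximations of the MMSE denoiser remains open.

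\appendix
\section{Appendix}

Dividing all signals by $\sigma$ and replacing $g$ by $g(\sigma\,\cdot)/\sigma^2$ leaves $\gamma$, $B$, $\Scal$, and $L_\Scal$ unchanged. We therefore set $\sigma=1$ and write
\[
\D\defn\D_1,\qquad R\defn\gamma h,\qquad F\defn\gamma f=\gamma g+R,\qquad\tau\defn\sqrt{2B}.
\]
Note that $\tau\ge2$ and $2\tau<3\sqrt B$. We write $\Var(q)$ for the trace of the covariance of $q$.

\subsection{MMSE Denoising and Relative Entropy}
\label{Sec:Entropy}

This subsection collects standard facts about exponential families~\cite{Wainwright2008} and the regularizer of~\cite{Gribonval2011}. The function
\[
\psi(z)\defn\tfrac12\|z\|^2-\varphi(z)=\log\int e^{\ip zu-\|u\|^2/2}\mu(\mathrm{d}u)
\]
is smooth and convex. Its gradient is $\D$ (Tweedie's formula), and its Hessian is the covariance of $q_z$. Since $\log(\mathrm{d}q_z/\mathrm{d}q_c)(u)=\ip{z-c}{u}-\psi(z)+\psi(c)$, we have
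\begin{align}
\KL{q_z}{q_c}&=\ip{z-c}{\D(z)}-\psi(z)+\psi(c),\label{Eq:Bregman}\\
\KL{q_z}{q_c}+\KL{q_c}{q_z}&=\ip{z-c}{\D(z)-\D(c)}.\label{Eq:Jeffreys}
\end{align}
By~\eqref{Eq:Jeffreys}, the posterior $q_z$ is determined by its mean $x=\D(z)$, and we also denote it by $q^x$. Definition~\eqref{Eq:Reg} reads $R(x)=\ip zx-\psi(z)-\frac12\|x\|^2$. Combining it with~\eqref{Eq:Bregman} gives
\begin{equation}
\label{Eq:Identity}
R(x)+\tfrac12\|x-c\|^2=\varphi(c)+\KL{q^x}{q_c},\qquad x\in\Xcal,\ c\in\R^n.
\end{equation}
In particular, $R(x)$ does not depend on the choice of $z$, and $R(x)\ge\varphi(x)\ge0$.

Let $V$ be the subspace parallel to the affine hull of the support of $\mu$, and let $\Pbf$ be the orthogonal projection onto $V$. Then $q_z=q_c$ exactly when $\Pbf z=\Pbf c$, and the covariance of $q_z$ is positive definite on $V$. Hence $\D$ is a diffeomorphism from $V$ onto $\Xcal$, which is open in the affine hull. Differentiating the formula for $R$ yields
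\begin{equation}
\label{Eq:Grad}
\nabla R(\D(z))=\Pbf(z-\D(z)),\qquad z\in\R^n.
\end{equation}

We will use the Donsker--Varadhan inequality $\int\Phi\dd q\le\KL q\nu+\log\int e^\Phi\dd\nu$, valid for probability measures $q,\nu$ and any nonnegative or $q$-integrable $\Phi$. The definition of $q_c$ gives
\begin{equation}
\label{Eq:ExpMoment}
\int e^{\|u-c\|^2/2}q_c(\mathrm{d}u)=e^{\varphi(c)},
\end{equation}
and therefore
\begin{equation}
\label{Eq:Moment}
\tfrac12\int\|u-c\|^2q(\mathrm{d}u)\le\KL q{q_c}+\varphi(c).
\end{equation}
Taking $q=q^x$ and $c=x$, and using~\eqref{Eq:Identity}, we get $\Var(q^x)\le2R(x)$. Another consequence is
\begin{equation}
\label{Eq:Twelve}
\varphi(c)\le3B\ \text{ and }\ \KL q{q_c}\le3\sqrt B\quad\Longrightarrow\quad\int\|u-c\|^2q(\mathrm{d}u)\le12B.
\end{equation}
Finally, the R\'enyi divergence of order two between two posteriors is
\[
\Gamma(z,c)\defn\log\int\frac{\mathrm{d}q_z}{\mathrm{d}q_c}\dd q_z=\psi(2z-c)+\psi(c)-2\psi(z)\ge0.
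\]
If $\KL q{q_z}$ is finite, then $q$ has a second moment by~\eqref{Eq:Moment}, and $\KL q{q_c}=\KL q{q_z}+\int\log(\mathrm{d}q_z/\mathrm{d}q_c)\dd q$. Applying the Donsker--Varadhan inequality to the last term shows that, for every $q$,
\begin{equation}
\label{Eq:Triangle}
\KL q{q_c}\le2\,\KL q{q_z}+\Gamma(z,c).
\end{equation}

\subsection{Width of the Sets of Directions}
\label{Sec:Width}

We prove~\eqref{Eq:Width}. The argument for $\Scal_B$ combines two known techniques: the Gaussian shift used to prove the dual Sudakov inequality~\cite[Section~3.3]{Ledoux1991}, and the PAC-Bayesian change of measure~\cite{Catoni2007}.

\paragraph{A random reference point.}
Let $\eta\defn B^{-1/4}\le1$ and $A\defn U+\eta\zeta$, where $U\sim\mu$ and $\zeta\sim\Ncal(0,\mathbf I)$ are independent. We claim that
\begin{equation}
\label{Eq:Reference}
\Pr\big(\Gamma(c,A)\le12\sqrt B\big)\ge p_0\defn\tfrac12e^{-3B^{3/2}}\qquad\text{whenever }\varphi(c)\le3B.
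\end{equation}
We have $\psi(c+\eta\zeta)-\psi(c)-\eta\ip c\zeta=\log\int e^{\eta\ip\zeta{u-c}}q_c(\mathrm{d}u)$. Two applications of Jensen's inequality and~\eqref{Eq:ExpMoment} give
\[
\E\,\psi(c+\eta\zeta)-\psi(c)\le\log\int e^{\eta^2\|u-c\|^2/2}q_c(\mathrm{d}u)\le\eta^2\varphi(c)\le3\sqrt B.
\]
The function $v\mapsto\Gamma(c,c+v)=\psi(c-v)+\psi(c+v)-2\psi(c)$ is even and nonnegative, and its mean at $v=\eta\zeta$ is at most $6\sqrt B$. So the set $K\defn\{v:\Gamma(c,c+v)\le12\sqrt B\}$ is symmetric, and $\Pr(\eta\zeta\in K)\ge1/2$ by Markov's inequality. By symmetry, for any $v\in\R^n$,
\[
\Pr(v+\eta\zeta\in K)=e^{-\|v\|^2/(2\eta^2)}\,\E\big[\mathbf 1_K(\eta\zeta)\cosh(\ip v\zeta/\eta)\big]\ge\tfrac12e^{-\|v\|^2/(2\eta^2)}.
\]
Set $v=U-c$ and average over $U$. Since $1/\eta^2\ge1$, Jensen's inequality gives $\Pr(A-c\in K)\ge\frac12e^{-\varphi(c)/\eta^2}\ge p_0$, which is~\eqref{Eq:Reference}.

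\paragraph{Directions that share a reference point.}
By separability and monotone convergence, it suffices to bound $w(T)$ for finite sets $T\subseteq\Scal_B$. We may assume that $\varphi(c)\le3B$ for some $c$, since otherwise $\Scal_B=\{0\}$. For each $v\in T$, fix a point $c_v$ and measures $\nu_v,\nu_v'$ such that
\[
v=\mean(\nu_v)-\mean(\nu_v'),\qquad\varphi(c_v)\le3B,\qquad\KL{\nu_v}{q_{c_v}},\ \KL{\nu_v'}{q_{c_v}}\le3\sqrt B.
\]
For $a\in\R^n$, let $T_a\defn\{v\in T:\Gamma(c_v,a)\le12\sqrt B\}$. If $v\in T_a$, then~\eqref{Eq:Triangle} and~\eqref{Eq:Twelve} give
\[
\KL{\nu_v\otimes\nu_v'}{q_a\otimes q_a}\le36\sqrt B,\qquad
\iint\|u-u'\|^2\dd\nu_v\dd\nu_v'=\Var(\nu_v)+\Var(\nu_v')+\|v\|^2\le25B.
\]
For $\lambda>0$, define
\[
Z(\xi)\defn\log\iint e^{\lambda\ip\xi{u-u'}-\lambda^2\|u-u'\|^2/2}q_a(\mathrm{d}u)\,q_a(\mathrm{d}u').
\]
For a standard Gaussian $\xi$ we have $\E e^{Z(\xi)}=1$, and so $\E Z(\xi)\le0$. The Donsker--Varadhan inequality gives, for all $v\in T_a$ at once,
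\[
\lambda\ip\xi v\le\tfrac{25}2\lambda^2B+36\sqrt B+Z(\xi).
\]
Taking the maximum over $v$, then the expectation, and optimizing $\lambda$, we find $w(T_a)\le\sqrt{1800}\,B^{3/4}\le43B^{3/4}$ for every nonempty $T_a$.

\paragraph{Averaging over reference points.}
A $1$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\E e^{s\Phi}\le e^{s\E\Phi+s^2/2}$ for all $s$~\cite[Theorem~5.5]{Boucheron2013}. This applies to $\max_{v\in T_a}\ip\xi v$, because $T$ lies in the unit ball. Take $A$ independent of $\xi$. By~\eqref{Eq:Reference}, for each fixed $\xi$, a maximizer of $\ip\xi v$ over $T$ belongs to $T_A$ with probability at least $p_0$. Hence, for $s>0$, with an empty $T_A$ contributing zero,
\[
p_0\,e^{s\,w(T)}\le p_0\,\E_\xi\max_{v\in T}e^{s\ip\xi v}\le\E_A\E_\xi\max_{v\in T_A}e^{s\ip\xi v}\le e^{43sB^{3/4}+s^2/2}.
\]
Since $\log(1/p_0)\le4B^{3/2}$, the choice $s=3B^{3/4}$ gives $w(T)\le46B^{3/4}$.

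\paragraph{The set $\Scal_B'$.}
For $v\in\Scal_B'$ and $\lambda>0$, we have $\ip\xi v\le3\lambda\sqrt B+\big(\sum_i(|\xi_i|-\lambda)_+^2\big)^{1/2}$. Also $\E(|\xi_i|-\lambda)_+^2\le e^{-\lambda^2/2}$. Taking $\lambda^2=2\log(e+n/B)$ gives $w(\Scal_B')\le(3\lambda+1)\sqrt B\le6\sqrt{B\log(e+n/B)}$.

\subsection{Direction of a Denoising Step}
\label{Sec:Step}

In this subsection we fix $x\in\Xcal$ and $b\in\R^n$ such that
\begin{equation}
\label{Eq:Hyp}
R(x)\le B\qquad\text{and}\qquad\ip bv\le\tau\quad\text{for all }v\in\Scal.
\end{equation}
The vector $b$ will be $-\gamma\nabla g(x)$. The difficulty is that its Euclidean norm can grow with $n$. The first lemma shows that the posterior at $x+b$ is nevertheless close to the posterior at some point near $x$.

\begin{lemma}
\label{Lem:Anchor}
If~\eqref{Eq:Hyp} holds with $\Scal=\Scal_B$, there is $c\in\R^n$ with $\|c-x\|\le\tau$ and $\Gamma(x+b,c)\le\tau$.
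\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $z_s\defn x+sb$, and let $c_s$ minimize the smooth and strongly convex function
\[
c\mapsto\psi(2z_s-c)+\psi(c)+\frac1{2\tau}\|c-x\|^2.
\]
By the implicit function theorem, $c_s$ is continuous in $s$. Put $\bar c_s\defn2z_s-c_s$ and $\delta_s\defn\D(\bar c_s)-\D(c_s)$. The optimality condition is $c_s=x+\tau\delta_s$, so $\bar c_s-c_s=2(sb-\tau\delta_s)$. By~\eqref{Eq:Jeffreys},
\begin{equation}
\label{Eq:J}
0\le J_s\defn\KL{q_{\bar c_s}}{q_{c_s}}+\KL{q_{c_s}}{q_{\bar c_s}}=2s\ip b{\delta_s}-2\tau\|\delta_s\|^2.
\end{equation}
We claim that
\begin{equation}
\label{Eq:Bootstrap}
\|\delta_s\|^2\le2\ \text{ and }\ J_s\le3\sqrt B\quad\Longrightarrow\quad\|\delta_s\|\le1\ \text{ and }\ J_s\le2\tau.
\end{equation}
Assume the left side. By~\eqref{Eq:Identity}, $\varphi(c_s)\le R(x)+\frac12\tau^2\|\delta_s\|^2\le3B$. Also $\delta_s\in\Mcal_{c_s}-\Mcal_{c_s}$, and this set is convex and contains $0$. Thus $\delta_s/\max\{1,\|\delta_s\|\}\in\Scal_B$. Now~\eqref{Eq:Hyp} and~\eqref{Eq:J} give
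\[
0\le J_s\le2\tau\big(\max\{1,\|\delta_s\|\}-\|\delta_s\|^2\big),
\]
which forces the right side of~\eqref{Eq:Bootstrap}.

Consider the set of $s\in[0,1]$ for which the right side of~\eqref{Eq:Bootstrap} holds. It is closed. It is relatively open by~\eqref{Eq:Bootstrap} and continuity, since $2\tau<3\sqrt B$. It contains $0$, because~\eqref{Eq:J} gives $\delta_0=0$ and $J_0=0$. So it contains $1$. Then $c\defn c_1$ satisfies $\|c-x\|\le\tau$, and the convexity of $\psi$ gives
\[
\Gamma(z_1,c_1)=\psi(\bar c_1)+\psi(c_1)-2\psi(z_1)\le\ip{\D(\bar c_1)}{\bar c_1-z_1}+\ip{\D(c_1)}{c_1-z_1}=\tfrac12J_1\le\tau.\qedhere
\]
\end{proof}

Now define
\[
x^+\defn\D(x+b),\qquad\Delta\defn x^+-x,\qquad d\defn\KL{q^x}{q^{x^+}},\qquad r\defn\max\big\{\|\Delta\|,\sqrt{2d}\big\}.
\]
Writing~\eqref{Eq:Identity} with $c=x+b$ for both $x$ and $x^+$, and subtracting, we obtain an identity valid for every $b$:
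\begin{equation}
\label{Eq:Step}
R(x^+)+\tfrac12\|\Delta\|^2+d=R(x)+\ip b\Delta.
\end{equation}
Dropping $d$ gives the inequality that underlies the analyses based on weak convexity~\cite{Hurault2024,Pritchard2026}. We keep this term, because it allows us to normalize $\Delta$ by $r$ rather than by $\|\Delta\|$.

\begin{lemma}
\label{Lem:Direction}
If~\eqref{Eq:Hyp} holds, then $\Delta\in r\Scal$ and $\|\Delta\|^2\le96Bd$.
\end{lemma}

\begin{proof}[Proof for $\Scal=\Scal_B$]
Write $q\defn q^x$ and $q^+\defn q_{x+b}$. If $d=0$, then $\Delta=0$ and there is nothing to prove. Otherwise let $\lambda\defn(2d)^{-1/2}$, and take $c$ from Lemma~\ref{Lem:Anchor}. By~\eqref{Eq:Identity} and~\eqref{Eq:Triangle},
\begin{equation}
\label{Eq:TwoBounds}
\varphi(c)+\KL q{q_c}\le2B=\tau^2,\qquad\KL\nu{q_c}\le2\,\KL\nu{q^+}+\tau\quad\text{for all }\nu.
\end{equation}
We show that $\lambda\Delta\in\Mcal_c-\Mcal_c$. It suffices to find two probability measures whose means differ by $\lambda\Delta$ and whose relative entropies with respect to $q_c$ are at most $2\tau$.

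Suppose first that $\lambda\le1$. The means of $q^+$ and $\nu\defn(1-\lambda)q^++\lambda q$ differ by $\lambda\Delta$. From~\eqref{Eq:TwoBounds} we have $\KL{q^+}{q_c}\le\tau$ and
\[
\KL q{q_c}\le\min\{\tau^2,2d+\tau\}\le\tau\sqrt{2d}+\tau.
\]
By convexity, $\KL\nu{q_c}\le(1-\lambda)\tau+\lambda(\tau\sqrt{2d}+\tau)=2\tau$.

Suppose next that $\lambda>1$. Let $\rho\defn\mathrm{d}q/\mathrm{d}q^+$, and let $p_+,p_-\ge0$ be the positive and negative parts of $\lambda(\rho-1)$. They have the same integral $a$ under $q^+$, and Pinsker's inequality gives $a\le\lambda\sqrt{d/2}=1/2$. The measures $\nu_\pm\defn(1-a+p_\pm)q^+$ are thus probability measures, and $\mean(\nu_-)-\mean(\nu_+)=\lambda\Delta$. Consider
\[
\Lambda(s)\defn(1+s)\log(1+s)-s=s^2\int_0^1\frac{1-u}{1+us}\dd u,\qquad s>-1.
\]
The last integral is decreasing in $s$, so $\Lambda(\lambda|s|)\le\lambda^2\Lambda(s)$, and hence $\Lambda(p_\pm)\le\lambda^2\Lambda(\rho-1)$. Moreover, $\int\Lambda(\rho-1)\dd q^+=d$. Since $s\log s$ is nonpositive on $(0,1]$ and increasing on $[1,\infty)$,
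\[
\KL{\nu_\pm}{q^+}\le\int(1+p_\pm)\log(1+p_\pm)\dd q^+=a+\int\Lambda(p_\pm)\dd q^+\le\tfrac12+\lambda^2d=1.
\]
By~\eqref{Eq:TwoBounds}, $\KL{\nu_\pm}{q_c}\le2+\tau\le2\tau$.

In both cases $\lambda\Delta\in\Mcal_c-\Mcal_c$, with $\varphi(c)\le3B$. Since $1/r\le\lambda$, the vector $\Delta/r$ lies in the same convex set. Its norm is at most one, so it belongs to $\Scal_B$. Finally, by~\eqref{Eq:Twelve} the diameter of $\Mcal_c$ is at most $2\sqrt{12B}$, which gives $\|\Delta\|^2\le48B/\lambda^2=96Bd$.
\end{proof}

\begin{proof}[Proof for $\Scal=\Scal_B'$]
Here all posteriors are product measures. Let $p_i,p_i^+$ be densities of the $i$th marginals of $q^x,q^{x^+}$ with respect to a common measure. Denote their variances by $V_i,V_i^+$, their relative entropy by $d_i$, and the midpoint of their means by $\bar u_i$. Then $d=\sum_id_i$ and
\[
\Delta_i=\int(u-\bar u_i)\Big(\sqrt{p_i^+}-\sqrt{p_i}\Big)\Big(\sqrt{p_i^+}+\sqrt{p_i}\Big).
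\]
The Cauchy--Schwarz inequality and the Hellinger bound $\int(\sqrt{p_i^+}-\sqrt{p_i})^2\le d_i$ give $\Delta_i^2\le d_i(2V_i+2V_i^++\Delta_i^2)$. We sum the square roots, apply the Cauchy--Schwarz inequality again, and use $\Var(q^x)\le2R(x)$ and $\Var(q^{x^+})\le2R(x^+)$. This yields
\begin{equation}
\label{Eq:L1}
\|\Delta\|_1^2\le d\,Q,\qquad Q\defn4R(x)+4R(x^+)+\|\Delta\|^2,
\end{equation}
for every $b$. Let a subscript $s\in[0,1]$ now indicate that $b$ is replaced by $sb$. By~\eqref{Eq:Step},
\[
Q_s=8R(x)+4s\ip b{\Delta_s}-\|\Delta_s\|^2-4d_s\le8B+4s\ip b{\Delta_s}-r_s^2.
\]
In particular, $Q_s$ is continuous and $Q_0\le8B$. If $Q_s\le18B$, then~\eqref{Eq:L1} gives $\|\Delta_s\|_1^2\le9Br_s^2$, that is, $\Delta_s\in r_s\Scal_B'$. In that case~\eqref{Eq:Hyp} implies
\[
Q_s\le8B+4\tau r_s-r_s^2\le8B+4\tau^2=16B.
\]
So $Q_s$ never takes a value in $(16B,18B]$, and $Q_1\le16B$ by continuity. It follows that $\Delta\in r\Scal_B'$ and $\|\Delta\|^2\le\|\Delta\|_1^2\le16Bd$.
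\end{proof}

\subsection{Convergence Analysis}
\label{Sec:Convergence}

We complete the proof of Theorem~\ref{Thm:Main}. Let $x\in\Xcal$ satisfy $F(x)\le B$, and put $b\defn-\gamma\nabla g(x)$. Both terms of $F$ are nonnegative, so $R(x)\le B$ and $\gamma g(x)\le B$. For $v\in\Scal$, the right side of the inequality in Assumption~\ref{As:Curv} is nonnegative for all $s$. Hence $\ip{\nabla g(x)}v^2\le2L_\Scal g(x)$, and
\[
\ip bv^2\le2(\gamma L_\Scal)\,\gamma g(x)\le\tau^2.
\]
Thus~\eqref{Eq:Hyp} holds, and Lemma~\ref{Lem:Direction} gives $\Delta\in r\Scal$. Assumption~\ref{As:Curv} with $s=r$ then yields
\[
\gamma g(x^+)\le\gamma g(x)-\ip b\Delta+\tfrac12\gamma L_\Scal r^2.
\]
We add~\eqref{Eq:Step} and use $\frac12\|\Delta\|^2+d=\frac12r^2+\min\{\frac12\|\Delta\|^2,d\}$ to obtain
\[
F(x)-F(x^+)\ge\frac{1-\gamma L_\Scal}2r^2+\min\big\{\tfrac12\|\Delta\|^2,d\big\}\ge\left(\frac{1-\gamma L_\Scal}2+\frac1{96B}\right)\|\Delta\|^2,
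\]
where the last step uses the second claim of Lemma~\ref{Lem:Direction}. In particular $F(x^+)\le B$, and~\eqref{Eq:Descent} follows by induction from Assumption~\ref{As:Init}.

Since $F\ge0$, summing~\eqref{Eq:Descent} shows that $\|x^t-x^{t-1}\|\to0$. By dominated convergence, $\varphi(x)\to\infty$ as $\|x\|\to\infty$. As $\varphi(x^t)\le R(x^t)\le B$, the iterates are bounded. By~\eqref{Eq:Grad},
\begin{equation}
\label{Eq:GradIter}
\gamma\nabla f(x^t)=\Pbf\big[x^{t-1}-x^t+\gamma\nabla g(x^t)-\gamma\nabla g(x^{t-1})\big].
\end{equation}
This tends to zero because $\nabla g$ is uniformly continuous on bounded sets. Finally, a cluster point $x^\ast$ satisfies $x^\ast=\D(x^\ast-\gamma\nabla g(x^\ast))$ by continuity. So $x^\ast\in\Xcal$, and $\nabla f(x^\ast)=0$ by~\eqref{Eq:Grad}. \qed

\subsection{Oscillation for Larger Step Sizes}
\label{Sec:Lower}

We prove Theorem~\ref{Thm:Lower}. The prior is a mixture of a point mass and a Gaussian. We place an unstable fixed point on the sphere where the two components have equal posterior weight. Set
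\[
\beta\defn\frac B2\ge1,\qquad\theta\defn\frac\beta{k+\beta},\qquad a_0\defn1+\frac2{\theta\sqrt\beta},\qquad\rho\defn\sqrt{a_0\beta},\qquad\kappa\defn\Big(1+\frac\beta k\Big)^{k/2}e^{-\theta\rho^2/2}.
\]
With $\Pbf$ the orthogonal projection onto $V$ and $\delta_0$ the point mass at the origin, let
\[
\mu\defn\frac1{1+\kappa}\,\delta_0+\frac\kappa{1+\kappa}\,\Ncal\Big(0,\frac\beta k\Pbf\Big).
\]
For a unit vector $v\in V$ and $s\in\R$, a Gaussian integration gives
\[
e^{-\varphi(sv)}=\frac{e^{-s^2/2}}{1+\kappa}\Big(1+e^{\theta(s^2-\rho^2)/2}\Big),\qquad\D(sv)=p(s)v,\qquad p(s)\defn\frac{\theta s}{1+e^{-\theta(s^2-\rho^2)/2}}.
\]
The function $p$ is odd and strictly increasing, with
\[
s_\ast\defn p(\rho)=\frac{\theta\rho}2\qquad\text{and}\qquad p'(\rho)=\frac\theta2+\frac{\theta^2\rho^2}4.
\]

Let $a\defn\gamma\|\Hbf|_V\|^2$. Since $a_0=1+2^{5/2}(k+B/2)/B^{3/2}$, condition~\eqref{Eq:Lower} implies $a\ge a_0$. Choose a unit vector $v\in V$ with $\gamma\Pbf\Hbf^{\mathsf T}\Hbf v=av$, and let
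\[
y\defn\Big(s_\ast+\frac{\rho-s_\ast}a\Big)\Hbf v.
\]
Because $\D(z)=\D(\Pbf z)$, one iteration of~\eqref{Eq:PnP} maps $sv$ to $G(s)v$, where
\[
G(s)\defn p\big(\rho-(a-1)(s-s_\ast)\big).
\]
The map $G$ is strictly decreasing, fixes $s_\ast$, and satisfies
\[
|G'(s_\ast)|=(a-1)p'(\rho)>\frac{(a_0-1)^2\theta^2\beta}4=1.
\]
So there is $\epsilon_0>0$ such that $|G(s)-s_\ast|\ge|s-s_\ast|$ whenever $|s-s_\ast|\le\epsilon_0$. By monotonicity, $|G(s)-s_\ast|\ge\min\{|s-s_\ast|,\epsilon_0\}$ for all $s$. Start from $x^0=s^0v$ with $0<|s^0-s_\ast|\le\epsilon_0$, and write $x^t=s^tv$. The numbers $s^t$ alternate around $s_\ast$ and stay at distance at least $|s^0-s_\ast|$ from it. Using~\eqref{Eq:GradIter}, we get for all $t\ge1$
\[
\|x^t-x^{t-1}\|\ge2|s^0-s_\ast|,\qquad\gamma\|\nabla f(x^t)\|=(a-1)\|x^t-x^{t-1}\|.
\]

It remains to check Assumption~\ref{As:Init}. First, $\gamma g(s_\ast v)=(\rho-s_\ast)^2/(2a)<\beta/2$. Second, since $\log\kappa\le(\beta-\theta\rho^2)/2$,
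\[
R(s_\ast v)=\frac{\rho^2}2+\log\frac{1+\kappa}2-\frac{\rho^2}2\Big(1-\frac\theta2\Big)^2\le\frac{\theta\rho^2}2+\max\{0,\log\kappa\}\le\frac{\max\{\theta\rho^2,\beta\}}2.
\]
Here $\theta\rho^2=\theta\beta+2\sqrt\beta\le3\beta$. Hence $F(s_\ast v)<2\beta=B$. By continuity, $x^0\in\Xcal$ and $F(x^0)\le B$ when $s^0$ is close enough to $s_\ast$. \qed

\subsection{Gaussian Measurements}
\label{Sec:Gaussian}

We prove Corollary~\ref{Cor:CS}. For a fixed subset $\Scal$ of the unit ball, the Chevet--Gordon inequality~\cite{Gordon1985} states that $\E\sup_{v\in\Scal}\|\sqrt m\,\Hbf v\|\le\sqrt m+w(\Scal)$. The supremum is a $1$-Lipschitz function of the standard Gaussian matrix $\sqrt m\,\Hbf$. By Gaussian concentration, it exceeds its mean by more than $\sqrt{2\log(1/\epsilon)}$ with probability at most $\epsilon$. For the set $\Scal$ corresponding to the choice of $W$, we have $w(\Scal)\le W$ by~\eqref{Eq:Width} and the trivial bound $w(\Scal)\le\sqrt n$. So $\sup_{v\in\Scal}\|\Hbf v\|^2\le L_\Scal$ with probability at least $1-\epsilon$. On this event, every $g=\ell(\Hbf\,\cdot)$ as in part (a) satisfies Assumptions~\ref{As:Data} and~\ref{As:Curv}, and Theorem~\ref{Thm:Main} applies.

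For part (b), apply Theorem~\ref{Thm:Lower} with $V$ spanned by the first $k$ coordinate vectors. The right side of~\eqref{Eq:Lower} is at most $13$. The norm of the $m\times k$ matrix $\Hbf|_V$ is at least that of its first row and of its first column. Hence $m\|\Hbf|_V\|^2$ is bounded below by a $\chi^2$ variable with $N=\max\{m,k\}$ degrees of freedom, and $\Pr(\chi_N^2\le N/2)\le e^{-N/16}$ by~\cite[Lemma~1]{Laurent2000}. Outside this event, $\|\Hbf|_V\|^2\ge(m+k)/(4m)$, so~\eqref{Eq:Lower} holds for all $\gamma\ge52m/(m+k)$. \qed

\end{document}
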